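\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inter}[2]{\mathopen{[}#1,#2\mathclose{[}}
\newcommand{\none}{\mathsf{none}}
\newcommand{\Ask}{\texttt{Ask}}
\newcommand{\Test}{\texttt{Test}}
\newcommand{\Sweep}{\texttt{Sweep}}
\newcommand{\Linear}{\texttt{Linear}}
\newcommand{\Split}{\texttt{Split}}
\newcommand{\Tree}{\texttt{Tree}}

\title{Passive Learning of Symbolic Automata over Boxes of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Symbolic automata describe languages over large or infinite alphabets by
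guarding transitions with predicates. Habermehl and Loulergue showed that
deterministic automata with $n$ states and $m$ transitions, guarded by intervals
of a total order, can be learned in polynomial time from characteristic samples
of $O(mn)$ words. We extend this theorem from intervals to boxes of any
dimension $d$, and from deterministic automata to automata of bounded ambiguity,
with time and data polynomial in both $m$ and $d$. This covers automata over the
propositional algebra whose guards are conjunctions of literals. For complete
deterministic automata of out-degree $\kappa$, our samples have
$O(m\log n+d\kappa m)$ words, and only $O(m\log n)$ words in every fixed
dimension. We prove that no learner can improve on the latter bound, and that
the restriction to bounded ambiguity is necessary.
\end{abstract}

\section{Introduction}

A symbolic finite automaton (SFA) reads letters from a possibly infinite domain,
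and each of its transitions is guarded by a predicate of a Boolean algebra. In
applications a letter is often a tuple: a valuation of atomic propositions, the
fields of a packet, or the readings of several sensors. A natural guard then
bounds some of the components from below or from above. Such a guard is a
\emph{box}.

In passive learning, an automaton has to be inferred from a fixed sample of
labeled words. The usual guarantee \cite{Gold78,dlH97} is the existence of a
\emph{characteristic sample} (CS), a set of examples that forces the learner to
find the target language whatever correct examples are added to it. A class is
\emph{efficiently identifiable} if both learning and building a CS take
polynomial time. This holds for deterministic finite automata
\cite{Gold78,RPNI} and fails for nondeterministic ones \cite{dlH97}.

Fisman, Frenkel and Zilles \cite{FFZ} proved that deterministic SFAs are
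efficiently identifiable over \emph{monotonic} algebras, where the atomic
predicates are intervals of a total order. They also proved that SFAs guarded by
arbitrary propositional formulas are not, unless $P=NP$. Habermehl and Loulergue
\cite{HL} improved the positive result with a merging and splitting algorithm,
SAI, whose CS has at most $m(n-1)+n^2$ words for a target with $n$ states and $m$
transitions. They left non-monotonic algebras for future work.

Here we treat all Cartesian powers of a monotonic algebra, with the dimension
$d$ as part of the input. Our algorithm, BAI (Box Automaton Inference), improves
the main theorem of \cite{HL} in three ways.
\begin{enumerate}
\item \emph{Dimension.} Complete deterministic SFAs guarded by boxes are
efficiently identifiable, from $O(m\log n+d\kappa m)$ words, where $\kappa$ is
the largest out-degree (Theorem~\ref{thm:det}). In particular, the hardness of
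the propositional algebra disappears when guards are conjunctions of literals.
\item \emph{Sample size.} In every fixed dimension, including the case $d=1$ of
\cite{HL}, the CS has $O(m\log n)$ words and $O(mn\log n)$ letters. Both bounds
are optimal, even for learners with unlimited time (Theorem~\ref{thm:lower}).
\item \emph{Nondeterminism.} For every fixed $k$, SFAs guarded by boxes with at
most $k$ accepting runs per word are efficiently identifiable
(Theorem~\ref{thm:amb}). This fails as soon as $k$ is allowed to grow with $n$
(Theorem~\ref{thm:lower}).
\end{enumerate}

BAI replays a query learner on the sample, as in \cite{GM}. It guesses the answer
to each query, and the CS only has to correct the wrong guesses. Guards are
learned by linear algebra, one coordinate at a time, as in \cite{BBBKV,BK98}, and
states are learned with a discrimination tree \cite{KV}. Most of the work goes
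into making few wrong guesses.

Section~\ref{sec:prelim} fixes the notation. The algorithm is described in
Section~\ref{sec:algo} and analyzed in Section~\ref{sec:prop}.
Section~\ref{sec:comp} discusses earlier work, and Section~\ref{sec:concl} lists
open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Symbolic Automata}

Let $(\D,\prec)$ be a total order with at least two elements, called
\textbf{values}, and with a least value $-\infty$. Let $\infty\notin\D$ be larger
than all values. An \textbf{interval} is a set
$\inter{a}{b}=\{c\in\D: a\preceq c\prec b\}$ with $a\in\D$,
$b\in\D\cup\{\infty\}$ and $a\prec b$. Our algorithms only copy and compare
values, and we count each such operation as one step. Logarithms are in base 2.

\begin{definition}
A \textbf{box} of dimension $d$ is a product of $d$ intervals. It
\textbf{constrains} coordinate $i$ if its $i$-th interval is not $\D$. The
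\textbf{box algebra} of dimension $d$ has domain $\D^d$, and its predicates are
the Boolean combinations of boxes.
\end{definition}

For $d=1$ these are the monotonic algebras of \cite{HL}. For $\D=\{0,1\}$ we get
the propositional algebra, and boxes are the satisfiable conjunctions of
literals.

A \textbf{letter} is an element of $\D^d$. A \textbf{string} is an element $x$ of
$\D^*$, and $|x|$ is its number of values. A \textbf{word} is a sequence of
letters. We view it as a string whose length is a multiple of $d$, and write $\W$
for the set of all words. A set of strings is identified with its indicator
function from $\D^*$ to the two-element field $\F$. Thus sum is symmetric
difference, product is intersection, and a language is a function that vanishes
outside $\W$.

\begin{definition}
An \textbf{SFA} $\A$ has a finite set of states, an initial state, a set of final
states, and a finite set of transitions $(q,\varphi,q')$, where the
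\textbf{guard} $\varphi$ is a predicate. A \textbf{run} on a word
$a_1\cdots a_\ell$ is a path of $\ell$ transitions from the initial state whose
$t$-th guard contains the letter $a_t$. It is accepting if it ends in a final
state. The language $L(\A)$ consists of the words with an accepting run.
\end{definition}

An SFA is \textbf{neat} if its guards are boxes. It is \textbf{deterministic} if
distinct transitions leaving a state have disjoint guards, and \textbf{complete}
if the guards leaving each state cover $\D^d$. It is \textbf{$k$-ambiguous} if no
word has more than $k$ accepting runs, and \textbf{unambiguous} if this holds for
$k=1$. We write $n$ and $m$ for the numbers of states and transitions. States are
assumed reachable, so $n\le m+1$. The \textbf{size} of a neat SFA is $d(m+1)$.

\subsection{Automata Learning}

A \textbf{sample} $S$ is a finite set of words, each with one label in $\F$. Its
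size is $\|S\|=d+\sum_{w\in S}(|w|+1)$. It is \textbf{consistent} with a language
$f$, or with an automaton for $f$, if each $w\in S$ has label $f(w)$. A learner
maps samples to automata.

\begin{definition}
A sample consistent with $f$ is a \textbf{characteristic sample} of $f$ for a
learner if, on each of its supersets consistent with $f$, the learner returns an
automaton recognizing $f$.
\end{definition}

\begin{definition}
A learner \textbf{efficiently identifies} a class of SFAs if it returns in
polynomial time an SFA consistent with its input, and a CS of $L(\A)$ can be
computed in polynomial time from any $\A$ in the class.
\end{definition}

Our classes contain automata of all dimensions, so these polynomials do not
depend on $d$. Taking $\A$ of least size gives the notion used in \cite{HL}.

\section{Learning SFAs}\label{sec:algo}

Let $f$ denote the target language. We first describe procedures that find $f$
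by asking queries. Section~\ref{sec:bai} then replaces the queries by lookups in
the sample.

\subsection{Linear Automata and Queries}

A \textbf{linear automaton} (LA) is a finite directed multigraph with a set of
initial states, a set of final states, and edges labeled by intervals. It maps a
string to the parity of its number of accepting paths. Equivalently, it computes
$x\mapsto\lambda T(x)\gamma$, where $\lambda$ and $\gamma$ are a row and a column
vector over $\F$, $T$ is a step function from $\D$ to square matrices, and
$T(c_1\cdots c_\ell)=T(c_1)\cdots T(c_\ell)$.

LAs for the sum and the product of two functions are given by disjoint union and
by the product construction. An LA for $x\mapsto g(uxy)$ is obtained from one for
$g$ by replacing $\lambda$ and $\gamma$ with $\lambda T(u)$ and $T(y)\gamma$.
Constants, boxes and $\W$ have LAs of size $O(d)$. Strings are ordered by length
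and then lexicographically. The least string of a set given by an LA can be found
in polynomial time (Lemma~\ref{lem:least}).

A \textbf{query} $\Ask(u,y,X,h)$ consists of strings $u,y$ and LAs $X,h$ such that
$uxy\in\W$ for all $x\in X$. We think of $h$ as a guess. The reply is
\[
\text{the least } x\in X \text{ such that } f(uxy)\neq h(x),
\]
or $\none$ if there is no such $x$. In the first case the word $uxy$ is called a
\textbf{witness}. The \textbf{cost} of a procedure is its number of replies other
than $\none$.

The call $\Test(x,b)$, with $b\in\F$, returns $f(x)$. If $x\notin\W$ it returns
$0$, and otherwise it deduces $f(x)$ from $\Ask(x,\eps,\{\eps\},b)$. It costs $1$
if $x\in\W$ and $f(x)\ne b$, and nothing otherwise.

\subsection{Sweeping}

Let $e\ge1$. The \textbf{orthant} of $c\in\D^e$ is
$O_c=\{x\in\D^e: x_i\succeq c_i\text{ for all }i\}$. For a finite
$K\subseteq\D^e$ put $O_K=\sum_{c\in K}O_c$. The procedure $\Sweep(u,y,e,K)$
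learns the function $x\mapsto f(uxy)$ on $\D^e$ as a sum of orthants, starting
from the guess $K$:
\begin{quote}
while $\Ask(u,y,\D^e,O_K)$ replies with some $c\neq\none$, replace $K$ by
$K\mathbin{\triangle}\{c\}$; then return $K$.
\end{quote}
A single box may need $2^d$ orthants, so sweeping is not enough in high
dimension.

\subsection{Learning a Linear Automaton}

Algorithm~\ref{alg:linear} follows the learner for multiplicity automata of
\cite{BBBKV}. It keeps strings $u_1,\dots,u_r$ and $v_1,\dots,v_r$ such that the
matrix $H=(f(u_iv_j))_{i,j}$ is invertible. For every pair $(i,j)$ it needs the
step function $a\mapsto f(u_iav_j)$ on $\D$. It finds the set $K_{ij}$ of jumps of
this function by a one-dimensional sweep.

To make the sweeps cheap, we guess the jumps from those of earlier pairs. For a
value $c$, let $J_c$ be the matrix over $\F$ whose entry $(i,j)$ is $1$ iff
$c\in K_{ij}$. When the pair $(i,j)$ is treated, the upper left $i\times j$ block
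of $J_c$ is known except for the entry $(i,j)$. We let $G_{ij}$ be the set of
values $c$ for which this block has smaller rank with a $1$ in that entry than
with a $0$. Only values occurring in an earlier set $K_{i'j'}$ can qualify, so
$G_{ij}$ is easy to compute. Below, $\mathbf e_i$ is the $i$-th unit row vector.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwResult{An LA for $f$}
$w\gets\Ask(\eps,\eps,\W,0)$\;
\lIf{$w=\none$}{\Return{$0$}}
$r\gets1$, $u_1\gets\eps$, $v_1\gets w$\;
\While{true}{
  $\gamma_r\gets\Test(u_r,0)$\;
  \ForAll{$(i,j)$ with $\max(i,j)=r$, in lexicographic order}{
    $H_{ij}\gets\Test(u_iv_j,0)$, $K_{ij}\gets\emptyset$\;
    \lIf{$d$ divides $|u_i|+1+|v_j|$}{$K_{ij}\gets\Sweep(u_i,v_j,1,G_{ij})$}
  }
  Let $M(a)=(O_{K_{ij}}(a))_{i,j}$, $T(a)=M(a)H^{-1}$ and
  $h_i(x)=\mathbf e_iT(x)\gamma$\;
  $w\gets\Ask(\eps,\eps,\W,h_1)$\;
  \lIf{$w=\none$}{\Return{$\W\cdot h_1$}}
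  For the suffixes $z$ of the string $w$ by increasing length, and for each
  $i\le r$, call $\Test(u_iz,h_i(z))$; stop when $f(u_iz)\ne h_i(z)$\;
  Write $z=ay$ with $a\in\D$; $u_{r+1}\gets u_ia$, $v_{r+1}\gets y$,
  $r\gets r+1$\;
}
\caption{Learning a linear automaton: \Linear\label{alg:linear}}
\end{algorithm}

\subsection{Learning a Deterministic Automaton}

For complete deterministic targets we use a binary tree whose inner nodes $\nu$
carry a word $y_\nu$ and have children $\nu0$ and $\nu1$. A word $x$ descends from
the root by moving from $\nu$ to $\nu b$, where $b=f(xy_\nu)$, until it reaches a
leaf, denoted $\mathrm{leaf}(x)$. We keep a set $U$ of words with exactly one word
per leaf. For $u\in U$ and a node $\nu$, define the \textbf{region}
\[
R(u,\nu)=\{a\in\D^d : ua\text{ passes through }\nu\}.
\]
Regions are stored as LAs, and $R(u,\mathrm{root})=\D^d$. The \textbf{hypothesis}
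is the complete deterministic automaton with states $U$, initial state $\eps$,
final states $\{u:f(u)=1\}$, and guard $R(u,\mathrm{leaf}(u'))$ from $u$ to $u'$.
To get an LA for its language, unroll the LA of each guard for $d$ steps and
insert it between the source and the target of the transition.

Algorithm~\ref{alg:split} divides a region between the two children of a node.
Each inner node has a bit $p_\nu$, initially $0$. It records the side taken by the
last nonempty region that was not divided at $\nu$, and serves as the guess for
the next region.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{$u\in U$ and an inner node $\nu$ such that $R=R(u,\nu)$ is known}
\KwResult{$R_0=R(u,\nu0)$ and $R_1=R(u,\nu1)$}
$p\gets p_\nu$\;
\uIf{$\Ask(u,y_\nu,R,p)=\none$}{$R_p\gets R$, $R_{1+p}\gets0$\;}
\uElseIf{$\Ask(u,y_\nu,R,1+p)=\none$}{
  $R_{1+p}\gets R$, $R_p\gets0$, $p_\nu\gets1+p$ \tcp*{a flip}}
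\Else{
  Learn one of the two sets, $R_b$, by a race\;
  $R_{1+b}\gets R+R_b$\;
}
\caption{Splitting a region: $\Split(u,\nu)$\label{alg:split}}
\end{algorithm}

A \textbf{race} runs four processes: \Linear\ and $\Sweep(\eps,\eps,d,\emptyset)$,
each with target $R_0$ and with target $R_1$. They take turns in a fixed cyclic
order. A turn lasts until the process receives a reply other than $\none$ or
halts. The race ends as soon as one process halts, and its output gives an LA for
its target.

A query $\Ask(u',y',X,h)$ about $R_b$ is answered as follows. Put
$R'(x)=R(u'xy')$. Then
\[
R_b(u'xy')=R'(x)\cdot\bigl(f(uu'xy'y_\nu)+1+b\bigr).
\]
So the correct reply is the smaller of the least string in $X\cdot(1+R')\cdot h$
and the reply to the query $\Ask(uu',y'y_\nu,X\cdot R',h+1+b)$ about $f$. It is
$\none$ if neither exists. Hence the queries about $f$ cost no more than the
queries they simulate, and their witnesses have the form $uay_\nu$ with $a\in R$.

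Algorithm~\ref{alg:tree} grows the tree. It decomposes counterexamples in the
manner of Rivest and Schapire \cite{RS}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwResult{A complete deterministic automaton for $f$, with guards given by LAs}
Start with a single leaf and $U=\{\eps\}$; call $\Test(\eps,0)$\;
\While{true}{
  Compute all regions not yet known with \Split, from the root down\;
  Let $h$ be the language of the hypothesis; $w\gets\Ask(\eps,\eps,\W,h)$\;
  \lIf{$w=\none$}{\Return{the hypothesis}}
  Let $a_1,\dots,a_\ell$ be the letters of $w$, and $s_0,\dots,s_\ell\in U$ the
  states of the hypothesis along $w$\;
  For $t=\ell-1,\dots,0$ call $\Test(s_ta_{t+1}\cdots a_\ell,h(w))$; stop when the
  result is not $h(w)$\;
  Turn $\mathrm{leaf}(s_{t+1})$ into an inner node carrying
  $a_{t+2}\cdots a_\ell$, with two leaves\;
  Add $s_ta_{t+1}$ to $U$; call $\Test(s_ta_{t+1},0)$\;
}
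\caption{Learning a deterministic automaton: \Tree\label{alg:tree}}
\end{algorithm}

\subsection{The BAI Algorithm}\label{sec:bai}

To \textbf{replay} a procedure on a sample $S$, we answer $\Ask(u,y,X,h)$ with the
least $x\in X$ such that $uxy$ occurs in $S$ with a label other than $h(x)$, and
with $\none$ if there is no such $x$. The replay fails if it meets an undefined
operation, or if the procedure takes more than $P(\|S\|)$ steps. The polynomial
$P$ is fixed in the proofs of Theorems~\ref{thm:det} and~\ref{thm:amb}.

For letters $a$ and $b$, let $\mathrm{box}(a,b)$ be the box whose $i$-th interval
is $\inter{a_i}{b_i}$ if $a_i\prec b_i$, and $\inter{a_i}{\infty}$ otherwise.
Every box is of this form, with $b_i=a_i$ in the unbounded coordinates. We call
these letters $a$ and $b$ its \textbf{corners}. The \textbf{corner word} of a neat
SFA lists the $2m$ corners of its guards.

\paragraph{The learner BAI.} Replay \Tree\ on $S$. In the result, replace each
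guard $R$ by the union of all boxes $\mathrm{box}(a,b)\subseteq R$ such that the
letters $a$ and $b$ occur in $S$, and delete transitions with an empty guard. If
$d=1$, make one transition for each maximal interval of a guard.

\paragraph{The learner BAI$_k$.} This variant is for $k$-ambiguous targets. The
\textbf{code} of a neat SFA is a word of length at least $d(m+1)$ consisting of a
self-delimiting binary description of its graph and of its initial and final
states, written with two fixed letters, followed by its corner word. Replay
\Linear\ on $S$ to get an LA $h$. Among the words of $S$ that are codes of
$k$-ambiguous SFAs $\B$ with $L(\B)=h$, choose one for which $\B$ has the fewest
transitions, and return $\B$.

A code cannot by itself identify the target, since $S$ may contain the codes of
many inequivalent automata consistent with $S$. The language is determined by
\Linear, and the code only serves to write it as a $k$-ambiguous SFA.

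\paragraph{The default automaton.} If the replay fails, if BAI$_k$ finds no
suitable code, or if the result is not consistent with $S$, the learner returns
the following SFA. Take the prefix tree of $S$, with the positive words as final
states. At each inner node, cut $\D^d$ into boxes containing one outgoing letter
each, by repeatedly cutting along a coordinate in which two letters of the same
box differ. Use these boxes as guards, and give each leaf a loop guarded by
$\D^d$. This SFA is neat, complete, deterministic and consistent with $S$.

\section{Properties of BAI}\label{sec:prop}

We start with two facts about LAs, then bound the cost of each procedure, and
finally derive the theorems. The first lemma adapts the usual zero test for
weighted automata \cite{Tzeng}.

\begin{lemma}\label{lem:least}
Given an LA with $N$ states for a set $g$, one can decide in polynomial time
whether $g$ is empty. If it is not, it has a least string, which has length less
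than $N$ and can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $E$ consist of $-\infty$ and the values that are endpoints of edge labels.
Rounding each value of a string down to $E$ does not change $g$ and does not
increase the string. So it suffices to consider $E^*$.

Let $V_j$ be the span of $\{T(x)\gamma:x\in E^j\}$. Since $V_{j+1}$ is spanned by
the sets $T(c)V_j$ for $c\in E$, bases of $V_0,V_1,\dots$ can be computed
successively. For the same reason, the chain $V_0+\dots+V_j$ stays constant once
it stops growing, so it is constant from $j=N-1$ on. Hence $g$ is nonempty iff
$\lambda V_j\ne0$ for some $j<N$. Take the least such $j$, and build the string
from left to right, extending $x$ by the least $c\in E$ with
$\lambda T(xc)V_{j-|x|-1}\neq0$. \qed
\end{proof}

Consequently, if an LA for $f$ is given, every query has a well-defined reply
that can be computed in polynomial time. Inclusion and equality of sets given by
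LAs are also decidable in polynomial time.

Call an LA \textbf{$\mu$-layered} if it has at most $d\mu$ edges and its states
are divided into $d$ layers of at most $\mu$ states, indexed modulo $d$, so that
every edge leads from a layer to the next and all initial and final states lie in
layer $0$. The next lemma counts tuples of runs, as Stearns and Hunt do in
\cite{SH}.

\begin{lemma}\label{lem:flat}
Fix $k\ge1$. One can decide in polynomial time whether a neat SFA $\A$ is
$k$-ambiguous and, if so, compute a $\mu$-layered LA for $L(\A)$ with
$\mu=(2^k-1)(m+1)^k$. A disjoint union of $\sigma\ge1$ boxes has a
$2\sigma$-layered LA.
\end{lemma}
\begin{proof}
Order the transitions of $\A$, and order runs of equal length lexicographically.
Let $\A_j$ follow $j$ runs of $\A$ at once, and accept if they are all accepting
and strictly increasing. For this it keeps $j-1$ bits recording which consecutive
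runs have already diverged. Its guards are nonempty intersections of boxes, so it
is neat. It has at most $2^{j-1}(m+1)^j$ states and at most as many transitions.
A word with $t$ accepting runs in $\A$ has $\binom tj$ accepting runs in $\A_j$.
In particular $\A$ is $k$-ambiguous iff $\A_{k+1}$ has no reachable final state.

For $t\le k$, the number $\sum_{j=1}^k\binom tj=2^t-1$ is odd iff $t\ge1$. So take
the disjoint union of $\A_1,\dots,\A_k$, and replace each transition by a fresh
path of $d$ edges labeled with the intervals of its guard. This LA is
$\mu$-layered and computes $L(\A)$. For the last claim, apply the case $k=1$ to an
SFA with two states and $\sigma$ parallel transitions. \qed
\end{proof}

\begin{lemma}\label{lem:sweep}
Suppose that $f(uxy)=O_{K^*}(x)$ for all $x\in\D^e$, with $K^*$ finite. Then
$\Sweep(u,y,e,K)$ returns $K^*$ at cost $|K\mathbin{\triangle}K^*|$. Moreover, a
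disjoint union of $\sigma$ boxes, each constraining at most $\theta$ coordinates,
is a sum of at most $2^\theta\sigma$ orthants.
\end{lemma}
\begin{proof}
The guess is wrong exactly on $O_Z$, where $Z=K\mathbin{\triangle}K^*$. If $Z$ is
empty the reply is $\none$. Otherwise let $c$ be the lexicographically least
element of $Z$. Every point of an orthant $O_{c'}$ is lexicographically at least
$c'$. So $c$ lies in exactly one of the orthants indexed by $Z$, and smaller
points lie in none. Thus the reply is $c$, and $c$ is removed from $Z$.

The indicator of the box $\prod_i\inter{a_i}{b_i}$ is
$\prod_i([x_i\succeq a_i]+[x_i\succeq b_i])$, where the second term vanishes if
$b_i=\infty$. Expanding the product gives at most $2^\theta$ orthants. \qed
\end{proof}

\begin{lemma}\label{lem:linear}
If $f$ has a $\mu$-layered LA, then \Linear\ returns an LA for $f$, at cost at
most $8d\mu^2$ and in a number of steps polynomial in $d\mu$.
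\end{lemma}
\begin{proof}
Assume $f\ne0$, the other case being trivial. Let $(\lambda^*,T^*,\gamma^*)$ be the
layered LA, and put $\alpha(u)=\lambda^*T^*(u)$ and $\beta(v)=T^*(v)\gamma^*$. For
a value $a$ we have, with the convention $O_\infty=0$,
\begin{equation}\label{eq:jump}
f(uav)=\sum_{\text{edges }(q,\inter{b}{b'},q')}
\alpha(u)_q\,\beta(v)_{q'}\,\bigl(O_b(a)+O_{b'}(a)\bigr).
\end{equation}
So Lemma~\ref{lem:sweep} applies to every sweep, and $M(a)_{ij}=f(u_iav_j)$. This
also holds for the pairs that are not swept, as $u_iav_j$ is then not a word.

\emph{$H$ stays invertible.} Initially $H=(1)$. Suppose that $H$ is invertible and
a counterexample $w$ is found. The search through its suffixes stops at the
latest at $z=w$ and $i=1$. It does not stop at $z=\eps$, since
$h_i(\eps)=\gamma_i=f(u_i)$. So $z=ay$, and all guesses for $y$ were right. The
latter means that the column $(f(u_{i'}y))_{i'}$ equals $T(y)\gamma$. The next
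matrix is therefore
\[
\begin{pmatrix}H&T(y)\gamma\\ \mathbf e_iM(a)&f(u_iz)\end{pmatrix}.
\]
The Schur complement of $H$ in it is
$f(u_iz)-\mathbf e_iM(a)H^{-1}T(y)\gamma=f(u_iz)-h_i(z)=1$, so it is invertible.

\emph{Termination.} As $H_{ij}=\alpha(u_i)\beta(v_j)$, the vectors $\alpha(u_i)$ are
linearly independent, and so are the $\beta(v_j)$. Now $\alpha(u)$ is supported on
layer $|u|$ and $\beta(v)$ on layer $-|v|$. Hence
\begin{equation}\label{eq:layer}
\begin{gathered}
\text{at most $\mu$ of the $u_i$, and at most $\mu$ of the $v_j$,}\\
\text{have a given length modulo $d$.}
\end{gathered}
\end{equation}
Thus $r\le d\mu$ and the procedure stops. The last query shows that its output is
correct.

\emph{Cost of the sweeps.} Consider the final $r\times r$ matrices $J_c$. Let
$\rho_c$ be the number of edges whose label has the value $c$ as an endpoint, so
that $\sum_c\rho_c\le2d\mu$. By \eqref{eq:jump} and Lemma~\ref{lem:sweep}, entry
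$(i,j)$ of $J_c$ is the sum of $\alpha(u_i)_q\beta(v_j)_{q'}$ over these $\rho_c$
edges. (For a pair that is not swept, all these products vanish because of the
layers.) So $J_c$ has rank at most $\rho_c$.

By Lemma~\ref{lem:sweep}, the total cost of the sweeps is the number of triples
$(c,i,j)$ such that $(i,j)$ is swept and $c\in G_{ij}\mathbin{\triangle}K_{ij}$.
Fix $c$, and let $B_{i,j}$ be the upper left $i\times j$ block of $J_c$. Suppose
that $B_{i,j}$ and $B_{i-1,j-1}$ have the same rank. By adding earlier rows to the
last row and earlier columns to the last column, we can turn $B_{i,j}$ into
$\mathrm{diag}(B_{i-1,j-1},0)$. If entry $(i,j)$ is flipped first, the same
operations give $\mathrm{diag}(B_{i-1,j-1},1)$. So the true entry gives the
strictly smaller rank, and the guess about $c$ is right.

A wrong guess therefore implies
\[
\operatorname{rank}B_{i,j}>\operatorname{rank}B_{i-1,j}
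\quad\text{or}\quad
\operatorname{rank}B_{i-1,j}>\operatorname{rank}B_{i-1,j-1}.
\]
In the first case, row $i$ of $J_c$ is not a combination of earlier rows. In the
second, column $j$ is not a combination of earlier columns. There are at most
$\rho_c$ such rows and $\rho_c$ such columns. By \eqref{eq:layer}, each of them
contains at most $\mu$ swept pairs. The sweeps thus cost at most
$\sum_c2\mu\rho_c\le4d\mu^2$.

\emph{Other costs and time.} By \eqref{eq:layer}, at most $\mu r$ pairs $(i,j)$ make
$u_iv_j$ a word, so $H$ costs at most $d\mu^2$. For each index up to $r$ we pay at
most once for $\gamma$, once for a word $w$, and once for a suffix search. The
total is at most $5d\mu^2+3d\mu\le8d\mu^2$. Finally, $|u_i|<r$ and
$|K_{ij}|\le2d\mu$, and the words $w$ have polynomial length by
Lemma~\ref{lem:least}. So the number of steps is polynomial. \qed
\end{proof}

The next lemma is a form of Hopcroft's ``smaller half'' argument \cite{Hopcroft}.

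\begin{lemma}\label{lem:half}
Place $N\ge1$ items on the leaves of a binary tree with at most $n$ leaves, and
let $N(\nu)$ be the number of items below $\nu$. Summing over the inner nodes,
\[
\sum_\nu\min(N(\nu0),N(\nu1))\le\tfrac12N\log n,
\qquad
\sum_\nu\min(N(\nu0),N(\nu1))^2\le\tfrac12N^2 .
\]
\end{lemma}
\begin{proof}
The binary entropy function $\eta$ is concave, so $2\min(p,1-p)\le\eta(p)$. By the
chain rule, the sum of $\frac{N(\nu)}N\,\eta\bigl(\frac{N(\nu0)}{N(\nu)}\bigr)$
over the inner nodes with $N(\nu)>0$ is the entropy of the leaf of a uniformly
random item. This is at most $\log n$, which proves the first bound. The second
sum is at most $\sum_\nu N(\nu0)N(\nu1)$, which counts each unordered pair of items
at most once. \qed
\end{proof}

\begin{lemma}\label{lem:tree}
Let $f=L(\A)$, where $\A$ is neat, complete and deterministic, has out-degree at
most $\kappa$, and has guards constraining at most $\theta$ coordinates each. Then
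\Tree\ stops after a number of steps polynomial in $dm$, at cost at most
\[
4n+m\log n+\min\bigl(5\cdot2^\theta m\log n,\;144\,d\kappa m\bigr).
\]
It returns a complete deterministic automaton for $f$ with the fewest possible
states, whose guards are unions of guards of $\A$. Every witness has fewer than
$3n$ letters.
\end{lemma}
\begin{proof}
\emph{Correctness.} Let $q_u$ be the state of $\A$ reached by $u$. Words that reach
the same state of $\A$ follow the same path in the tree. So each region
$R(u,\nu)$ is a disjoint union of guards of transitions leaving $q_u$. By
Lemmas~\ref{lem:flat}--\ref{lem:linear}, every race ends with a correct result,
and hence \Split\ is correct.

Let $w$ be a counterexample. We have $f(s_\ell)=h(w)$ and $f(s_0w)\ne h(w)$. So
$\ell\ge1$, and the search stops at some $t$. Put $x=s_ta_{t+1}$ and
$y=a_{t+2}\cdots a_\ell$. Then $f(xy)\ne h(w)=f(s_{t+1}y)$, while
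$\mathrm{leaf}(x)=\mathrm{leaf}(s_{t+1})$ by the definition of the hypothesis. So
$x$ and $s_{t+1}$ go to the two new leaves, and $U$ still has exactly one word per
leaf. Two distinct words of $U$ are separated by some suffix $y_\nu$, so they reach
distinct states in every complete deterministic automaton for $f$. Thus
$|U|\le n$, the procedure stops, and its output has the fewest possible states.

\emph{Cost.} The queries outside \Split\ cost at most $3n$. For the rest, consider
the final tree. Take as items the transitions of $\A$ leaving the states $q_u$,
$u\in U$. These states are distinct, so there are at most $m$ items. Place a
transition leaving $q_u$ on the leaf $\nu$ for which $R(u,\nu)$ contains its guard.
Let $N_u(\nu)$ count the items below $\nu$ that leave $q_u$, and put
$N(\nu)=\sum_uN_u(\nu)$. Then $R(u,\nu)$ is a disjoint union of $N_u(\nu)$ guards.
Note that \Split\ is called once for each $u$ and each inner node $\nu$, and that
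its first branch costs nothing.

A flip costs $1$. Successive flips at $\nu$ send nonempty regions, belonging to
distinct words $u$, alternately to the two children of $\nu$. So there are at most
$2\min(N(\nu0),N(\nu1))+1$ flips at $\nu$. By Lemma~\ref{lem:half}, all flips
together cost at most $m\log n+n$.

Now let $\Split(u,\nu)$ start a race, and put
$\sigma=\min(N_u(\nu0),N_u(\nu1))\ge1$. One of $R_0$ and $R_1$ is a disjoint union
of $\sigma$ guards. By Lemmas~\ref{lem:flat}--\ref{lem:linear}, one of the four
processes has cost at most $C=\min(2^\theta\sigma,32d\sigma^2)$, and so halts within
$C+1$ turns. Including its first two queries, the call costs at most
$4C+5\le9C$. Let $m_u$ be the out-degree of $q_u$. For a fixed $u$,
Lemma~\ref{lem:half} bounds the sum of the numbers $\sigma$ by $\frac12m_u\log n$,
and the sum of their squares by $\frac12m_u^2\le\frac12\kappa m_u$. Since
$\sum_um_u\le m$, the stated bound follows.

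\emph{Lengths and time.} Words of $U$ have fewer than $n$ letters. Two inequivalent
complete deterministic automata with at most $n$ states each differ on a word of
at most $2n-2$ letters \cite{Moore}. This bounds the counterexamples, and so the
words $y_\nu$. Every other witness has the form $s_ta_{t+1}\cdots a_\ell$ or
$uay_\nu$, and so has fewer than $3n$ letters.

There are at most $n^2$ races. In each of them both targets have $2m$-layered
LAs, so both copies of \Linear\ take polynomially many steps. The sweeps get
polynomially many turns, and change one orthant per turn. So the LA returned by a
race has size polynomial in $dm$, independently of the LA stored for $R$. Each
stored region is a sum of at most $n$ such LAs and possibly $\D^d$. All regions,
hypotheses and queries thus have polynomial size, and the time bound follows.
\qed
\end{proof}

\begin{lemma}\label{lem:replay}
BAI and, for fixed $k$, BAI$_k$ run in polynomial time and return an SFA consistent
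with their input $S$. Suppose that $S$ is consistent with $f$ and contains all
witnesses of a procedure run on $f$, and that this run takes at most $P(\|S\|)$
steps. Then the replay on $S$ coincides with this run.
\end{lemma}
\begin{proof}
A replay makes at most $P(\|S\|)$ queries, each of size at most $P(\|S\|)$. Each is
answered by evaluating two LAs on factors of the words of $S$. The remaining work
is polynomial by Lemmas~\ref{lem:least} and~\ref{lem:flat}. Consistency is
checked explicitly.

For the second claim, we show by induction that the replies agree. Every
candidate $x$ found in $S$ satisfies $f(uxy)\neq h(x)$. So if the true reply is
$\none$, there is no candidate. If the true reply is $x$, then $uxy$ is a witness
and belongs to $S$, so $x$ is the least candidate. \qed
\end{proof}

\begin{theorem}\label{thm:det}
BAI efficiently identifies the neat complete deterministic SFAs over box algebras
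of all dimensions. Let $\A$ be such an SFA, with $n\ge2$ states, $m$ transitions,
out-degree at most $\kappa$, and guards constraining at most $\theta\le d$
coordinates each. Then $L(\A)$ has a CS of
\[
O\bigl(m\log n+m\cdot\min(d\kappa,\,2^\theta\log n)\bigr)
\]
words. One of them has $2m$ letters and the others have fewer than $3n$. On every
superset of this CS consistent with $L(\A)$, BAI returns a complete deterministic
SFA with the fewest possible states. For $d=1$ it is the minimal neat one.
\end{theorem}
\begin{proof}
Let $P$ be a nondecreasing polynomial that bounds the number of steps in
Lemma~\ref{lem:tree} as a function of the size of $\A$. The sample consists of
the witnesses of \Tree\ on $f=L(\A)$ and the corner word of $\A$, labeled
according to $f$. Lemma~\ref{lem:tree} bounds the number and the lengths of these
words. They can be computed in polynomial time by running \Tree\ and answering
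its queries with Lemmas~\ref{lem:least} and~\ref{lem:flat}.

Let $S$ be a superset consistent with $f$. The corner word gives
$\|S\|\ge d(m+1)$. By Lemma~\ref{lem:replay}, the replay returns the automaton of
Lemma~\ref{lem:tree}. Each of its guards is a union of guards of $\A$, whose
corners occur in $S$. So rewriting the guards as unions of boxes does not change
them. The result recognizes $f$, is consistent with $S$, and is returned. For
$d=1$, using maximal intervals also minimizes the number of transitions. \qed
\end{proof}

\begin{theorem}\label{thm:amb}
For each fixed $k\ge1$, BAI$_k$ efficiently identifies the neat $k$-ambiguous SFAs
over box algebras of all dimensions, and always returns an SFA of this class. If
such an SFA $\A$ has $m$ transitions, then $L(\A)$ has a CS of at most
\[
8d\,(2^k-1)^2(m+1)^{2k}+1
\]
words. On every superset of this CS consistent with $L(\A)$, the output has at
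most $m$ transitions.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:flat} and~\ref{lem:linear}, the number of steps of \Linear\ on
$f=L(\A)$ is bounded by a nondecreasing polynomial $P$ in the size of $\A$. The
sample consists of the witnesses of this run and the code of $\A$, labeled
according to $f$. The same lemmas bound its number of words, and it is computable
in polynomial time as in the previous proof.

Let $S$ be a superset consistent with $f$. The code gives $\|S\|\ge d(m+1)$, so the
replay returns $h=f$ by Lemma~\ref{lem:replay}. Thus every code that passes the
test of BAI$_k$ describes a $k$-ambiguous SFA for $f$, and the code of $\A$ passes
it. On arbitrary samples, the output either has passed the ambiguity test or is
the default automaton, which is deterministic. \qed
\end{proof}

\noindent\textit{Remark.} For $d>1$ the guards returned by BAI are unions of boxes
that may overlap. To obtain a neat complete deterministic output with at most $m$
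transitions, add the code of $\A$ to the CS. Then select among the codes of
complete deterministic SFAs as BAI$_k$ does, with $h$ the language found by \Tree.

\medskip
We now turn to lower bounds. The first uses the hypercube argument of
Kirkpatrick, Simon and Zilles \cite{KSZ}. The second uses the cycles of prime
length of de la Higuera \cite{dlH97}.

\begin{theorem}\label{thm:lower}
Fix $\D$ and $d$, and consider any learner, with no limit on its running time.
\begin{enumerate}
\item Let $4\le n\le m$ and $m-n+1\le|\D^d|$. Some neat complete deterministic SFA
with at most $n$ states and $m$ transitions has a language whose every CS contains
at least $\frac12(m-n+1)\lfloor\log(n/2)\rfloor$ words of at least
$\lfloor n/2\rfloor$ letters.
\item Fix $k\ge1$, and suppose that $\W$ has a CS. For infinitely many $n$, some neat
$k$-ambiguous SFA with $n$ states and $n+k-1$ transitions has a language whose
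every CS contains a word of $\Omega(n^k)$ letters.
\end{enumerate}
\end{theorem}
\begin{proof}
If $S$ and $S'$ are characteristic samples of distinct languages, then $S$ or $S'$
contains a word on which the languages differ. Otherwise $S\cup S'$ would be
consistent with both, and the learner would have to return both on this input.

(1) Put $t=m-n+1$, $j=\lfloor\log(n/2)\rfloor$ and $p=\lfloor n/2\rfloor-1$. By
repeatedly cutting a box in two, partition $\D^d$ into boxes $B_1,\dots,B_t$. For
$1\le i\le t$ and $0\le r<j$, let $X_{i,r}$ be the set of words with $p+1+r$ letters
whose $(p+1)$-th letter is in $B_i$. These $tj$ sets are nonempty and pairwise
disjoint. For a set $I$ of pairs $(i,r)$, let $L_I=\bigcup_{(i,r)\in I}X_{i,r}$.

The following SFA recognizes $L_I$. It starts with a path of $p$ transitions
guarded by $\D^d$, through non-final states. It also has a state for each vector
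$(b_0,\dots,b_{j-1})\in\{0,1\}^j$. This state is final iff $b_0=1$, and leads on
every letter to $(b_1,\dots,b_{j-1},0)$. From the end of the path, the box $B_i$
leads to the vector with $b_r=1$ iff $(i,r)\in I$. Even before unreachable states
are removed, there are $p+1+2^j\le n$ states and $p+t+2^j\le m$ transitions.

We may assume that every $L_I$ has a CS. Choose one, $S_I$, with as few words of
at least $p+1$ letters as possible. There are $tj\,2^{tj-1}$ unordered pairs
$\{I,I'\}$ that differ in a single element $(i,r)$. For each of them, $S_I$ or
$S_{I'}$ contains a word of $X_{i,r}$. A given word of a given $S_I$ serves at most
one such pair, as the sets $X_{i,r}$ are disjoint. So one of the $2^{tj}$ samples
has at least $tj/2$ words in $\bigcup X_{i,r}$.

(2) For an integer $x\ge1$, Bertrand's postulate gives primes $p_1,\dots,p_k$ with
$2^{i-1}x<p_i\le2^ix$. Take $k$ cycles of lengths $p_1,\dots,p_k$, in which all
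positions except $0$ are final. Add an initial state, also final, with a transition
to position $1$ of each cycle. Guard all transitions by $\D^d$. This SFA is
$k$-ambiguous, and has $n=1+\sum_ip_i\le2^{k+1}x$ states and $n+k-1$ transitions. It
rejects exactly the words whose number of letters is a positive multiple of
$\prod_ip_i\ge x^k$. For large $x$, a fixed CS of $\W$ contains no such word. So every
CS of the language of this SFA contains one. \qed
\end{proof}

By Theorem~\ref{thm:det} and part 1, for infinite $\D$, fixed $d$ and $m\ge2n$, the
best possible worst-case size of a CS is $\Theta(m\log n)$ words and
$\Theta(mn\log n)$ letters. By part 2, the constant $k$ in Theorem~\ref{thm:amb}
cannot be replaced by any unbounded nondecreasing function of $n$. Indeed, for
every fixed $k$ the resulting class would contain all sufficiently large automata
of part 2, so no polynomial would bound its characteristic samples.

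\section{Comparison to Previously Known Results}\label{sec:comp}

The closest results are those of \cite{FFZ} and \cite{HL}, for deterministic
automata in dimension one. Table~\ref{tab:comp} compares the bounds. The count for
\cite{FFZ} is the one given in \cite{HL}.

\begin{table}[ht]
\centering
\caption{Number of words in a characteristic sample for neat SFAs. Deterministic
automata are complete.}\label{tab:comp}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
 & Automata & Dimension & Words\\
\hline
\cite{FFZ} & deterministic & $1$ & $O(mn^3)$\\
\cite{HL} & deterministic & $1$ & $O(mn)$\\
Theorems~\ref{thm:det}, \ref{thm:lower} & deterministic & fixed & $\Theta(m\log n)$\\
Theorem~\ref{thm:det} & deterministic & any & $O(m\log n+d\kappa m)$\\
Theorem~\ref{thm:amb} & unambiguous & any & $O(dm^2)$\\
Theorem~\ref{thm:amb} & $k$-ambiguous, $k$ fixed & any & $O(dm^{2k})$\\
\hline
\end{tabular}
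\end{table}

Higher dimensions do not reduce to \cite{HL} by ordering the letters
lexicographically. The box $x_d=1$ of $\{0,1\}^d$ becomes $2^{d-1}$ intervals, and
the box $x_2=0$ of $\N^2$ becomes infinitely many. There is no conflict with the
hardness result of \cite{FFZ} either, because making an SFA with arbitrary
propositional guards neat can increase its size exponentially.

Allowing nondeterminism can give an exponential saving already for $d=1$.
Consider the words over $\N$ whose $j$-th letter from the end is at least $100$.
A deterministic SFA for them needs $2^j$ states, and the CS of \cite{HL} contains
an access word for each state. An unambiguous SFA needs only $j+1$ transitions, so
Theorem~\ref{thm:amb} gives a CS of $O(j^2)$ words.

SAI keeps two advantages. Its CS is given by a closed formula, whereas ours is
defined by a run of a procedure. It is also designed to generalize from samples
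that contain no CS, where BAI may return the default automaton. For $d=1$, one
can call SAI in place of the default automaton without affecting our bounds.

Several of our tools come from query learning. The conversion of a query learner
into a learner from helpful samples is due to Goldman and Mathias \cite{GM}; see
also \cite{dlH97,AF}. That an example can encode an automaton in such models is
well known \cite{GM,PH}. Bergadano and Varricchio \cite{BV} and Beimel et al.\
\cite{BBBKV} learn multiplicity automata, and through them unambiguous automata,
over finite alphabets. Beimel and Kushilevitz apply this method to disjoint unions
of boxes. They obtain exact learning over finite domains, in time depending on the
domain size \cite{BK98}, and approximate learning over the reals \cite{BK00}.
Argyros and D'Antoni \cite{MAT} and Suzuki et al.\ \cite{Suzuki} learn symbolic and
symbolic weighted automata, given a query learner for the guards. What we add is
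exact passive identification over an arbitrary order, together with the three
devices behind the sample bounds: guessing jumps by rank, guessing the side taken
by a region, and racing the two sides of a divided region.

Finally, Birkendorf, B\"oker and Simon \cite{BBS} learn deterministic automata over a
finite alphabet $\Sigma$ from least counterexamples. Their polynomial-time learner
needs fewer than $|\Sigma|n^2$ of them. They reach $O(|\Sigma|n\log n)$ for automata
reading words of one fixed length, or when running time is ignored. Our queries
are stronger than theirs, since they may be restricted to a set of words, but a
sample answers them just as easily.

\section{Conclusion and Future Work}\label{sec:concl}

Efficient identification extends from intervals to boxes of any dimension, and
from determinism to any bounded ambiguity. In fixed dimension, the optimal sample
size for complete deterministic automata is $\Theta(m\log n)$ words, and it is
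reached in polynomial time. We leave three questions open.
\begin{enumerate}
\item When both the out-degree and the number of constrained coordinates are
large, our bound is quadratic in $m$. Can it be made nearly linear in $m$ while
staying polynomial in $d$?
\item Can a $k$-ambiguous SFA be recovered in polynomial time without a word that
encodes it?
\item Is efficient identification possible for neat complete SFAs in which guards
leaving a state may overlap whenever they lead to the same state? The number of
runs is then unbounded, so Lemma~\ref{lem:flat} does not apply, while the automata
of Theorem~\ref{thm:lower}(2) are excluded.
\end{enumerate}

\end{document}
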